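# Untangling Random Curves in Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the following problem, which arises from the work of Arora and Khot on curve fitting. We are given unlabeled points from the graphs of $k$ polynomials of degree $d$, mixed with equal weights and corrupted by adversarial noise up to $\delta$. For worst-case polynomials such data can have superpolynomially many explanations. How much noise can a *typical* mixture withstand?

We show that for random polynomials there is a sharp threshold at
$$\delta=\exp\Big(-(1+o(1))\big(\tfrac{3\pi^2}{2}\ln d\big)^{1/3}\Big).$$
Below it, an algorithm running in time $d^{1+o(1)}$ recovers every curve within $3\delta$ in $\ell_2$ norm. Above it, no algorithm can find even a function correlated with the difference of two of the curves. Recovery in $\ell_\infty$ norm has a different sharp threshold, at $\exp(-(1+o(1))\sqrt{\ln d\,\ln\ln d})$. Both algorithms also work for random perturbations of arbitrary bounded polynomials.

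## 1 Introduction

This paper concerns the following model of Arora and Khot [2]. A polynomial is *well-behaved* if it maps $[-1,1]$ into $[-1,1]$.

**Definition 1** *(Mixture Model) There are $k$ unknown well-behaved polynomials $g_1,\dots,g_k$ of degree at most $d$. A datapoint is a pair $(x,g_i(x))$, with $x$ uniform in $[-1,1]$ and $i$ uniform in $\{1,\dots,k\}$. An adversary then changes each second coordinate by at most $\delta$. The algorithm is given $k,d,\delta$ and the datapoints, and must recover the polynomials in some order.*

Without noise, the problem was solved by Ar et al. [1]. With noise, Arora and Khot gave a polynomial time algorithm for unequal mixing weights with well separated subset sums. For equal weights they built two curves that can be cut and rejoined in superpolynomially many ways without visibly changing the data, even when $\delta=\exp(-d^{\epsilon})$. They suggested that nondegenerate polynomials might behave better, but did not formulate a notion of nondegeneracy.

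We ask at what noise level their counterexample stops being exceptional and becomes typical. As in [2], we use the inner product $\langle f,g\rangle=\frac2\pi\int_{-1}^1 fg\,(1-x^2)^{-1/2}dx$, for which the Chebyshev polynomials $T_0=1/\sqrt2,T_1,T_2,\dots$ are orthonormal.

**Definition 2** *(Smoothed and Random Mixtures) Let $n=d+1$ and $\sigma=1/\ln d$. Let $G_i=\sqrt{2/n}\sum_{j=0}^d\gamma_{ij}T_j$, where the $\gamma_{ij}$ are independent standard Gaussians. In a smoothed mixture $g_i=f_i+\sigma G_i$, where the $f_i$ are arbitrary unknown polynomials of degree at most $d$ with $\|f_i\|_\infty\le 1/2$. A random mixture is the case where all $f_i=0$.*

Throughout, $k\ge2$ and $\alpha>0$ are fixed, $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Our main result is the following.

**Theorem 1**
*Let $\delta=\exp\big(-\alpha(\frac{3\pi^2}{2}\ln d)^{1/3}\big)$.*

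*(a) If $\alpha>1$, an algorithm using $d^{1+o(1)}$ time and datapoints recovers, with high probability, all $k$ polynomials of a smoothed mixture within $\ell_2$ error $3\delta$.*

*(b) If $\alpha<1$, there is an adversary for the random mixture with the following property. For every sample size and every algorithm that outputs a function $h$ with $\|h\|_2\le1$, we have $\mathbb E\langle h,G_1-G_2\rangle^2=o(1)$.*

Since $\|G_1-G_2\|_2\to2$ in probability, part (b) rules out $\ell_2$ error even $\sigma/2$. So at the threshold the best possible error jumps from the order of the noise to the order of the curves themselves.

Arora and Khot ask for error $3\delta$ in $\ell_\infty$ norm. This requires much smaller noise, though the threshold is still larger than any inverse polynomial.

**Theorem 2**
*Let $\delta=\exp(-\alpha\sqrt{\ln d\,\ln\ln d})$.*

*(a) If $\alpha>1$, a polynomial time algorithm recovers, with high probability, all $k$ polynomials of a smoothed mixture within $\ell_\infty$ error $3\delta$.*

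*(b) If $\alpha<1$, then for every constant $C$ there is an adversary against which every algorithm, with any sample size, recovers a random mixture within $\ell_\infty$ error $C\delta$ only with probability $o(1)$.*

Later work on this model has concentrated on a single curve with a minority of outliers. Guruswami and Zuckerman [10] tolerate an outlier rate of $1/\log d$. Kane, Karmalkar and Price [11] tolerate every rate below $1/2$, and V. Arora et al. [3] extend this to several variables. An equal mixture has outlier rate at least $1/2$, and for that range [11] strengthens the worst-case lower bound on list size to $\exp(\Omega(d))$. The recent polynomial time algorithm for mixtures of linear regressions [12] needs a Gaussian design, which we do not have.

Separating two curves is a form of *sign retrieval*, since the data reveals $g_1+g_2$ and $|g_1-g_2|$. For bandlimited functions, sign retrieval is exponentially unstable in the worst case [8]. Leshem et al. [13] recover signs by cutting the signal into segments and imposing linear constraints, and they prove correctness in the absence of noise. Our algorithm is in a similar spirit. We know of no earlier noise threshold for typical polynomials.

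### 1.1 The techniques used

Let $L=\ln(1/\delta)$. The obvious algorithm follows each curve from left to right. It works until two curves merge, within the noise, over a whole oscillation. This gives Theorem 2.

At the noise level of Theorem 1 the curves merge in many places, and we have to choose the right exit at each. We do so using the degree bound, which imposes approximate linear relations, or *parity checks*, between values that are far apart. A lasting wrong turn disturbs on the order of $L$ checks at each of roughly $L$ distance scales. It passes them all by chance with probability about $\exp(-2L^3/3\pi^2)$, and the threshold is where this equals $1/d$. The main difficulty is to show that no complicated sequence of wrong turns is cheaper than a single one (Lemma 5).

Gaussian small ball exponents of these orders are known. The order $L^2/\ln L$ appears in Aurzada et al. [5]. The order $L^3$ appears in Gao, Li and Wellner [9] for the Laplace transform of white noise. Sharp constants for that process were found in $L_2$ norm [4] and, by Letwin and Sawhney [14], in supremum norm. Our Lemma 8 is the analogue for the Cauchy transform, and like [14] it passes through an $L_2$ estimate.

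## 2 Basic definitions

Running times count operations on real numbers. We omit integer parts where they do not matter. Put $D=\delta^3n$. In both theorems $\delta=d^{-o(1)}$ and $\sigma=\delta^{o(1)}$.

For a polynomial $f$ of degree at most $d$, write $f[u]=f(\cos(\pi u/n))$. All positions are given in the coordinate $u\in[0,n]$. The *nodes* are the points $v=\frac12,\frac32,\dots,n-\frac12$. By Gauss–Chebyshev quadrature,
$$\|f\|_2^2=\frac2n\sum_v f[v]^2. \tag{1}$$
Hence the values $G_i[v]$ are independent standard Gaussians.

Bernstein's inequality bounds the $j$th derivative of $f[u]$ by $\pi^j\|f\|_\infty$. Each $G_i[u]$ has variance at most 2, so a union bound over a grid gives $\|G_i\|_\infty=O(\sqrt{\ln d})$ with high probability. In that case the $g_i$ are well-behaved.

With $\varepsilon_v=(-1)^{v-1/2}$, Lagrange interpolation at the nodes reads
$$f[u]=\cos(\pi u)\sum_v\varepsilon_vf[v]K(u,v),\qquad K(u,v)=\frac{\sin(\pi v/n)}{n\big(\cos(\pi u/n)-\cos(\pi v/n)\big)}. \tag{2}$$
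The identity $2nK=\cot\frac{\pi(v-u)}{2n}+\cot\frac{\pi(v+u)}{2n}$ gives
$$K=O\Big(\frac1{|u-v|}\Big),\qquad \partial_uK=O\Big(\frac1{|u-v|^{2}}\Big),\qquad K=\frac1{\pi(v-u)}+O\Big(\frac1D\Big), \tag{3}$$
where the last estimate holds for $u\in[D,n-D]$.

We use two classical inequalities [7] for a degree $q$ polynomial $P$ on an interval of length $2w$. Markov's inequality says that $\max|P'|\le(q^2/w)\max|P|$. Remez's inequality says that if $|P|\le b$ on a $\theta$ fraction of the interval, then $|P|\le b(4/\theta)^q$ on all of it.

If $\xi$ is a standard Gaussian vector and $H$ is a matrix with $M$ rows, then bounding the density of $H\xi$ gives, for every vector $b$,
$$\Pr\big[\|H\xi-b\|_\infty\le t\big]\le t^M\det(HH^T)^{-1/2}. \tag{4}$$
Here $\det(HH^T)$ is the sum of the squares of the $M\times M$ minors of $H$. We evaluate minors with Cauchy's formula
$$\Big|\det\Big(\frac1{v_l-x_m}\Big)\Big|=\prod_l\frac1{|v_l-x_l|}\ \prod_{l<m}\frac{|x_l-x_m|\,|v_l-v_m|}{|x_l-v_m|\,|v_l-x_m|}. \tag{5}$$

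## 3 The local problem

Both algorithms begin by finding short pieces of the curves by brute force. Let
$$w=\lceil\sqrt L\rceil,\qquad q=\lceil5L/\ln L\rceil,\qquad \eta=4\delta(4k)^q=\delta^{1-o(1)}.$$
For each multiple $c$ of $w$, let $I_c=[c-w,c+w]$. Call $I_c$ *plain* if for all $i\ne j$ the set $\{u\in I_c:|g_i[u]-g_j[u]|\le2\eta\}$ has measure at most $q^{-3}$. Call the sample *dense* on an interval if every subinterval of length $\delta^2$ contains a datapoint from each curve.

**Lemma 3**
*Suppose the $g_i$ are well-behaved and the sample is dense on $I_c$. In time $\exp(O(L^2/\ln L))$ per datapoint we can find a set $\mathcal C_c$ of polynomials in $u$ such that, on $I_c$:*

*(i) Each $P\in\mathcal C_c$ is within $\eta$ of some $g_i$. We fix one such $i$ and call it the label of $P$. Distinct members have distinct labels.*

*(ii) Each $g_i$ is within $3\eta$ of a member of $\mathcal C_c$.*

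*(iii) If $I_c$ is plain, the error in (i) is at most $(2+o(1))\delta$.*

**Proof:** Enumerate all $P(u)=\sum_{j\le q}a_j((u-c)/w)^j$ with $a_j\in\delta^3\mathbb Z$ and $|a_j|\le e^{4w}$. Accept $P$ if every subinterval of $I_c$ of length $\delta^2$ contains a datapoint within $\delta+\delta^2$ of $P$.

By Bernstein's inequality, the degree $q$ Taylor polynomial of $g_i[u]$ at $c$ has error at most $(\pi w)^{q+1}/(q+1)!=\delta^{5/2-o(1)}$. Rounding its coefficients gives an accepted polynomial $P_i$ within $\delta^2$ of $g_i$.

Every enumerated $P$ has derivative at most $\delta^{-o(1)}$. So an accepted $P$ is, at each point, within $(2+o(1))\delta$ of one of the curves. For some $i$ it is therefore within $3\delta$ of $P_i$ on a $1/k$ fraction of $I_c$, and Remez's inequality gives $|P-g_i|\le\eta$ on $I_c$. Let $\mathcal C_c$ be a maximal set of accepted polynomials whose pairwise distances on $I_c$ exceed $2\eta$. Then (i) and (ii) hold.

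Suppose $I_c$ is plain and $P$ has label $i$. Outside a set of measure $kq^{-3}$, the curve within $(2+o(1))\delta$ of $P$ can only be $g_i$. Markov's inequality then gives $\max|P-P_i|\le(2+o(1))\delta+o(1)\max|P-P_i|$, which proves (iii). □

**Definition 3** *A track is a choice of $P^c\in\mathcal C_c$, for consecutive multiples $c$ of $w$, such that $|P^c-P^{c+w}|\le6\eta$ on $[c,c+w]$. For $u\in[c,c+w)$, its value $S(u)$ is $P^c(u)$ and its label $\lambda(u)$ is the label of $P^c$.*

The algorithm sees tracks but not their labels. By (ii), each $g_i$ is everywhere within $3\eta$ of some track. If the label of a track changes from $i$ to $j$ at $c+w$, then
$$|g_i-g_j|\le8\eta\quad\text{on }[c,c+w]. \tag{6}$$

## 4 Learning a smoothed mixture in $\ell_\infty$ norm

We prove Theorem 2(a) in this section. Here $L^2/(2\ln L)=(\alpha^2+o(1))\ln d$ with $\alpha>1$.

**Lemma 4**
*Let $t=\delta^{1-o(1)}$. With high probability there are no $i\ne j$ and no integer $x\in[0,n)$ such that $|g_i-g_j|\le t$ on $[x,x+1]$.*

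**Proof:** The interval contains a node, so each such event has probability $O(t/\sigma)$. This handles all $x$ within $\delta^{-1/2}$ of $0$ or $n$.

For the other $x$, let $p=\lfloor L/\ln L\rfloor$. Take the points $u_a=x+a/(4p)$ and the nodes $v_b=x+p+b+\frac12$, for $1\le a,b\le p$. Note that $|\cos\pi u_a|>1/2$. Up to column factors, $K(u_a,v_b)$ is a Cauchy matrix in the variable $\cos(\pi u/n)$, whose derivative varies by a factor $1+o(1)$ on $[x,x+3p]$. So (5) gives
$$|\det K(u_a,v_b)|\ge e^{-O(p^2)}\frac{\prod_{a<b}(u_b-u_a)(v_b-v_a)}{\prod_{a,b}(v_b-u_a)}\ge p^{-p^2/2}e^{-O(p^2)}.$$
By (2) and (4), the event has probability at most $(t/\sigma)^pp^{p^2/2}e^{O(p^2)}=d^{-\alpha^2+o(1)}$. A union bound finishes the proof. □

Now we prove the theorem. A sample of $d^3$ points is dense on $[0,n]$ with high probability. The functions $g_i[u]$ are even about $0$ and $n$, so we may reflect the data and apply Lemma 3 up to the ends. By (6) and Lemma 4, no track changes its label, and a track within $3\eta$ of $g_i$ has label $i$. So there are exactly $k$ tracks $S_1,\dots,S_k$ over $[0,n]$, with $|S_i-g_i|\le\eta$. We find them in polynomial time by following the pieces.

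Assign a datapoint to $i$ if it is within $2\eta$ of $S_i$ and of no other track. Every datapoint assigned to $i$ comes from $g_i$. Conversely, a datapoint from $g_i$ is assigned to $i$ whenever all other curves are more than $4\eta$ away from $g_i$ there.

The set where $|g_i-g_j|\le5\eta$ has measure less than $1/(100k)$ in each $[x,x+1]$. Otherwise Remez's inequality, applied to $P_i-P_j$, would contradict Lemma 4. It follows that every $u\in[0,n]$ is within $1/30$ of a datapoint assigned to $i$.

By linear programming, find a degree $d$ polynomial $h_i$ within $\delta$ of these datapoints. Bernstein's inequality gives $\|h_i-g_i\|_\infty\le2\delta+\frac\pi{30}\|h_i-g_i\|_\infty$, so the error is at most $3\delta$. □

**Remark:** If the noise is bounded by some $\delta'<\delta$, using $\delta'$ in the last step gives error $3\delta'$.

## 5 Learning a smoothed mixture in $\ell_2$ norm

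We prove Theorem 1(a) in this section. Here $2L^3/3\pi^2=\alpha^3\ln d$ with $\alpha>1$. Let
$$s=\lceil L^{3/2}\rceil,\qquad N=\lceil e^{\sqrt L}\rceil,\qquad A=\lceil2\sqrt L\rceil.$$
Call an interval *long* if its length is at least $2N^A=\delta^{-2-o(1)}$.

### 5.1 The cost of a switch

**Lemma 5**
*Color each unit interval $[x,x+1)$ of an interval $I$ red or blue, with at most $s$ color changes. Suppose $I$ contains a long red interval and a long blue interval. Let the $\xi_v$ be independent standard Gaussians, and let $t=\delta^{1-o(1)}$. Then for all reals $b_x$,*
$$\Pr\Big[\ \Big|\sum_{\text{blue nodes }v}\frac{\xi_v}{v-x}-b_x\Big|\le t\ \text{ for all red integers }x\Big]\le\exp\Big(-(1-o(1))\frac{L^3}{3\pi^2}\Big).$$

**Proof:** First we zoom in on a place where, at almost every scale, the coloring looks like a single switch.

A *block* of level $a$ is an interval $[jN^a,(j+1)N^a)$. Give each block its majority color, with ties going to red. A *border* is a union of two adjacent blocks of the same level and different colors. Its *weight* is the number of changes of the original coloring in its interior, which is at least 1. By hypothesis $I$ contains a border $U_A$ of level $A$.

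Given a border $U_{a+1}$, consider its $2N$ blocks of level $a$. All but $s$ of them are monochromatic, so each color is given to at least $N/2-s\ge N/3$ of them. Let $U_a$ be a level $a$ border of least weight inside $U_{a+1}$. Call the level $a$ *clean* if $U_a$ is the only level $a$ border inside $U_{a+1}$.

If $a$ is not clean, then $U_{a+1}$ contains two disjoint level $a$ borders. Indeed, the only alternative is that there are exactly two borders and they overlap, which would leave one color with a single block. So the weight of $U_a$ is at most half that of $U_{a+1}$. Hence all but $\log_2s$ levels are clean. At a clean level, the midpoint $m_a$ of $U_a$ cuts $U_{a+1}$ into a side of red blocks and a side of blue blocks, each of length at least $N^{a+1}/3$.

Next we choose the rows and columns for (4). Let $\tau_a=L-\frac a2\ln N$, and use only the clean levels with $\tau_a\ge\pi^2$. For each of them put $\kappa_a=\pi^2/\tau_a$, and take a maximal geometric progression of *radii* $r$ with ratio $e^{\kappa_a}$ in $[L^5N^a,\,N^{a+1}/4]$. It has $(1-o(1))\tau_a\ln N/\pi^2$ terms, so there are $O(L^2)$ radii in all.

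For each radius $r$, choose a red integer $x_r$ on the red side whose distance from $m_a$ is within $r/L^4$ of $r$. Let $J_r$ be the set of blue nodes on the blue side at such distances. This range of distances covers many whole blocks of level $a$. So $x_r$ exists and $|J_r|\ge r/(2L^4)$. The sets $J_r$ are disjoint.

Pick any $v_r\in J_r$ for each $r$, and consider the factors in the second product of (5).

- Two radii of level $a$ that are $j$ steps apart contribute $\tanh^2(j\kappa_a/2)\,(1+O(L^{-3}))$, because $\kappa_a\ge\pi^2/L$.
- Two radii of levels $a<a'$ contribute $1+O(L^{-5})$. This is because the two points of level $a$ lie within $N^{a'}$ of $m_{a'}$, while the other two are at distance at least $L^5N^{a'}/2$ from it.

The error terms multiply to $e^{O(L)}$. Also
$$-\sum_{j\ge1}\ln\tanh^2\frac{j\kappa_a}2\le\frac2{\kappa_a}\int_0^\infty\ln\coth\frac y2\,dy=\frac{\pi^2}{2\kappa_a}=\frac{\tau_a}2.$$
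So each of these $\prod_r|J_r|$ minors has absolute value at least $e^{-O(L)}\prod_re^{-\tau_a/2}/(3r)$, where $a$ denotes the level of $r$. By (4), the probability is at most
$$e^{O(L)}\prod_r\big(t\,r^{1/2}e^{\tau_a/2}L^{O(1)}\big)\le\prod_re^{-\tau_a/2+o(L)}.$$
Here we used $r^{1/2}\le N^{(a+1)/2}=e^{L-\tau_a+o(L)}$.

Finally, $\sum_r\tau_a/2=(1-o(1))\sum_a\tau_a^2\ln N/(2\pi^2)$. Restoring the unclean levels changes this by $O(L^{5/2}\ln L)$ and turns it into a Riemann sum for
$$\frac1{2\pi^2}\int_0^{2L}\Big(L-\frac y2\Big)^2dy=\frac{L^3}{3\pi^2}.\qquad\square$$

### 5.2 Parity checks

We take $d/\delta^6$ datapoints. With high probability they are dense on $[D/2,n-D/2]$, so Lemma 3 applies throughout $[D,n-D]$.

Let $W=\delta^{-6}$. A *window* is an interval $[c-W,c+W]\subseteq[D,n-D]$, where $c$ is a multiple of $w$. For a function $S$ on this window and an integer $x$ with $|x-c|\le\delta^{-4}$, define
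$$\Phi_cS(x)=(-1)^xS(x)-\sum_{|v-c|\le W}\frac{\varepsilon_vS(v)}{\pi(v-x)}.$$
Write $\operatorname{osc}$ for the maximum minus the minimum over these $x$. Then
$$|\Phi_cS|\le O(L)\sup|S|,\qquad\text{and}\qquad\operatorname{osc}\Phi_cf=O(\delta^2)\ \text{ for well-behaved }f\text{ of degree at most }d. \tag{7}$$
For the second bound, (2) and (3) show that $\Phi_cf(x)=\sum_{|v-c|>W}\varepsilon_vf[v]K(x,v)+O(W/D)$, and this sum has derivative $O(1/W)$ in $x$.

A track $S$ *passes* at $c$ if $\operatorname{osc}\Phi_cS\le\eta L^2$. It is *admissible* if it extends over all the windows and passes at each. By (7), a track within $3\eta$ of some $g_i$ passes everywhere.

Call $[c,c+w)$ a *tangle* if, for some $i\ne j$, we have $|g_i-g_j|\le8\eta$ at all of its $w$ nodes. By (6), a label can change only at the end of a tangle. Tangles occur independently, each with probability at most $k^2(8\eta/\sigma)^w\le\exp(-L^{3/2}/2)$. So with high probability:

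- **(T1)** There are at most $n\exp(-L^{3/2}/3)$ tangles.
- **(T2)** Every interval of length $3W$ meets fewer than $s$ tangles.

Indeed, (T2) fails with probability at most $n(4We^{-L^{3/2}/2})^s\le ne^{-L^3/3}=o(1)$.

A *run* of a track is a maximal subinterval of $[2D,n-2D]$ on which its label is constant.

**Lemma 6**
*With high probability, in every admissible track all long runs have the same label.*

**Proof:** Assume (T2), and assume that the $g_i$ are well-behaved. Suppose that two consecutive long runs of an admissible track $S$ have labels $i\ne j$. Only short runs lie between them, so by (T2) they are less than $\delta^{-3}$ apart. Hence for some window, the interval $I=[c-\delta^{-4},c+\delta^{-4}]$ contains long intervals of both labels.

Let $\lambda$ be the labeling of this window, and put $g_\lambda(u)=g_{\lambda(u)}[u]$. Since $|S-g_\lambda|\le\eta$, (7) gives $\operatorname{osc}\Phi_c(g_\lambda-g_i)\le2\eta L^2$ and $|\Phi_c(g_\lambda-g_i)|=O(L)$. So there is a $b_i\in\eta\mathbb Z$ with $|b_i|\le L^2$ such that
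$$\Big|\sum_{|v-c|\le W,\ \lambda(v)\ne i}\frac{\varepsilon_v\big(g_i[v]-g_\lambda(v)\big)}{\pi(v-x)}-b_i\Big|\le3\eta L^2\quad\text{for all integers }x\in I\text{ with }\lambda(x)=i. \tag{8}$$
The same holds for $j$. Since $\lambda$ has at most $s$ changes, there are at most $n\exp(O(sL))=d^{1+o(1)}$ possibilities for $(c,i,j,\lambda,b_i,b_j)$.

Now fix one possibility in advance, and consider the probability that (8) holds for both $i$ and $j$. Condition on the values $g_\lambda(v)$ at the nodes of $I$, and on all values at nodes outside $I$. Then (8) for $i$ depends only on the $G_i[v]$ with $v\in I$ and $\lambda(v)\ne i$. Likewise, (8) for $j$ depends only on the $G_j[v]$ with $v\in I$ and $\lambda(v)\ne j$. These are still independent standard Gaussians, so the two events are independent.

Lemma 5 applies to each event, with red standing for label $i$ or label $j$ respectively. So both hold with probability at most $\exp(-(2-o(1))L^3/3\pi^2)=d^{-\alpha^3+o(1)}$. A union bound finishes the proof. □

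### 5.3 The algorithm

Call the common label of the long runs the *type* of an admissible track. A track within $3\eta$ of $g_i$ has label $i$ outside the tangles, so by (T2) it has type $i$.

Build a layered graph with one layer for each window. The vertices of a layer are the tracks over that window which pass its check. Join two vertices of consecutive layers if they agree where both are defined. The paths through all the layers are exactly the admissible tracks. A track is determined by its labels, so by (T2) there are at most $k^s=d^{o(1)}$ tracks over a window or over any initial part of it. Thus the graph can be built in time $d^{1+o(1)}$.

For each vertex of the middle layer that lies on a path through all the layers, choose one such path. By (T2) the middle window contains a long interval of constant label, so the vertex determines the type of the path. Hence the $d^{o(1)}$ chosen tracks include all $k$ types.

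For each chosen track $S$, use the FFT to compute the degree $d$ polynomial $h$ with $h[v]=S(v)$ at the nodes in $[2D,n-2D]$ and $h[v]=0$ at the other nodes. Suppose $S$ has type $i$. We bound $|h[v]-g_i[v]|$ in three cases.

- The node is outside $[2D,n-2D]$ or in a short run. By (T1) there are $O(\delta^3n)$ such nodes, and the error at each is $O(1)$.
- Otherwise, suppose the value comes from an $I_c$ that is not plain. The error is at most $\eta$. By (2) and (3) each $G_i[u]$ here has variance $\Omega(1)$, so $I_c$ fails to be plain with probability $O(q^3w\eta/\sigma)$. With high probability there are therefore $O(\delta^{1/2}n)$ such nodes.
- At all remaining nodes the error is at most $(2+o(1))\delta$, by Lemma 3(iii).

By (1), $\|h-g_i\|_2^2\le(8+o(1))\delta^2+O(\delta^{1/2}\eta^2+\delta^3)<9\delta^2$.

Finally, (1) shows that with high probability the $g_i$ are at $\ell_2$ distance at least $\sigma/2$ from each other. So a maximal family of the polynomials $h$ with pairwise distances above $6\delta$ contains exactly one of each type. This proves Theorem 1(a). □

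## 6 A counter-example in every typical mixture

We prove Theorem 1(b) in this section. The plan is to show that a random mixture contains many places where two curves can be cut and rejoined. Let $R=\lceil\delta^{-2}\rceil$.

**Definition 4** *A vector $\xi\in\mathbb R^R$ is quiet if $\big|\sum_j\xi_j/(x+j-\frac12)\big|\le\delta$ for all $x\ge0$.*

We need the following theorem of Ganelius (see [16, Theorem 2.6], with exponent $1/4$).

**Theorem 7**
*There is a constant $C_0$ such that for every $M$ there are $a_1,\dots,a_M>0$ with*
$$y^{1/4}\prod_{l=1}^M\Big|\frac{y-a_l}{y+a_l}\Big|\le C_0e^{-\pi\sqrt M/2}\qquad\text{for all }y\in[0,1].$$

**Lemma 8**
*A standard Gaussian vector is quiet with probability at least $\exp(-(1+o(1))L^3/3\pi^2)$.*

**Proof:** Put $z_j=j-\frac34$ and $X(z)=\sum_j\xi_j/(z+z_j)$. We want $|X|\le\delta$ on $[\frac14,\infty)$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the map $\xi\mapsto X$ into $L_2([\frac14,\infty),dz/z)$. We bound them using a rational function, a standard device for Cauchy matrices [6].

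Substituting $y=1/(4z)$ in Theorem 7 gives a product $B(z)=\prod_{l\le M}\frac{z-\rho_l}{z+\rho_l}$ with $|B(z)|=O(z^{1/4}e^{-\pi\sqrt M/2})$ for $z\ge\frac14$. The kernel $(1-B(z)B(z'))/(z+z')$ has rank at most $M$, since after clearing denominators $1-B(z)B(z')$ is divisible by $z+z'$. Subtracting this kernel from $1/(z+z')$, we get
$$\sum_{l>M}s_l^2\le O(e^{-2\pi\sqrt M})\sum_j\int_0^\infty\frac{(zz_j)^{1/2}}{(z+z_j)^2}\frac{dz}z=O(Le^{-2\pi\sqrt M}).$$

We have $\|X\|^2=\sum_l s_l^2\gamma_l^2$ with independent standard Gaussians $\gamma_l$. With probability at least $1/2$, the terms with $l>L^2$ total at most $\delta^4$. For $l\le L^2$, the event $s_l|\gamma_l|\le\delta/L^3$ has probability at least $L^{-O(1)}\min(1,e^{\pi\sqrt{l-1}-L})$. So $\|X\|\le2\delta/L^2$ with probability at least
$$\exp\Big(-\sum_{M\ge0}(L-\pi\sqrt M)_+-O(L^2\ln L)\Big)=\exp\Big(-(1+o(1))\frac{L^3}{3\pi^2}\Big).$$
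We may also require $\|\xi\|_1\le2R$, since this fails with the much smaller probability $e^{-\Omega(R)}$.

Now consider an interval $[a,2a]$ with $a\ge\frac14$. The Taylor series of each $1/(z+z_j)$ about $3a/2$ has ratio at most $1/3$ there. So $X$ is within $\delta^2$ of a polynomial of degree $10L$. On an interval, the maximum of a degree $p$ polynomial is at most $p+1$ times its root mean square (expand in Legendre polynomials). Hence $|X|=O(\delta/L)$ on $[a,2a]$. □

**Splicing.** Pack $[D,n-D]$ with $Q=d^{1-o(1)}$ consecutive *segments* of length $2R$ with integer endpoints. Call a pair $\{i,j\}$ quiet on one half of a segment if the numbers $\varepsilon_v(G_i[v]-G_j[v])/\sqrt2$ on that half, listed outward from the midpoint, form a quiet vector. The segment is a *junction* for $\{i,j\}$ if on each half this is the one and only quiet pair.

Given $G_i$ and $G_j$, any other pair is quiet with probability $O(\delta)$, as one sees by taking $x=0$ in Definition 4. So the segments are junctions independently, each for a uniformly random pair. By Lemma 8 this happens with a probability $p$ satisfying $d^{-\alpha^3-o(1)}\le p=o(1)$. Since $\alpha<1$, we have $pQ\to\infty$.

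To *splice* at a junction for $\{i,j\}$ is to exchange $G_i[v]$ and $G_j[v]$ at all nodes to the right of its midpoint. Splicing at any other segment does nothing. A splice does not change which segments are junctions, and the splices are commuting involutions that preserve the distribution of $G=(G_1,\dots,G_k)$.

Obtain $G'$ from $G$ by performing each splice independently with probability $1/2$, and let $g'=\sigma G'$. Then $G'$ has the same distribution as $G$. Moreover, given $G'$, the tuple $G$ is obtained from it by the same random procedure.

**The two mixtures look alike.** We claim that with high probability, at every $u$, the values $g_i[u]$ can be matched with the values $g'_i[u]$ within $\delta$.

Let $J$ be an interval at distance at least $R/2$ from $u$. By (3), the sum $\sum_{v\in J}\varepsilon_vG_i[v]K(u,v)$ has variance $O(\delta^2)$. Take a union bound over all $J$ and over a grid of polynomially many $u$, using (3) between grid points. With high probability all these sums are $O(\delta\sqrt{\ln d})$, both for $G$ and for $G'$. So such an interval $J$ contributes only $o(\delta)$ to formula (2) for $g_i[u]$ or $g_i'[u]$.

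If $u$ is farther than $R/2$ from every midpoint, the values at all nodes within $R/2$ of $u$ undergo the same permutation. We use it as the matching. Otherwise only the segment containing $u$ matters, and we use the permutation undergone by the half containing $u$. The other half can cause a discrepancy only for a quiet pair, and by (3) this is $O(\sigma\delta+R/D)=o(\delta)$. The claim follows.

The adversary generates $G'$ and, when the claim holds, moves each datapoint to its matched value. Outside an event of probability $o(1)$, the algorithm then sees a noise-free sample from $g'$. Let $Y=G_1-G_2$. Since $\mathbb E\|Y\|_2^4=O(1)$, the exceptional event changes $\mathbb E\langle h,Y\rangle^2$ by $o(1)$. So we may assume that $h$ depends only on $G'$ and on independent randomness.

**The spliced mixture reveals nothing.** We use the standard argument with two replicas. Let $\tilde Y$ be an independent copy of $Y$ given $G'$. The largest eigenvalue of $\mathbb E[Y\otimes Y\mid G']$ is at most its Frobenius norm, so
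$$\mathbb E\langle h,Y\rangle^2\le\big(\mathbb E\langle Y,\tilde Y\rangle^2\big)^{1/2}.$$
The composition of two independent random splicings is a random splicing. So $(Y,\tilde Y)$ is distributed as $(Y,Y')$, where $Y'=G_1'-G_2'$. It remains to show that $\mathbb E\langle Y,Y'\rangle^2=o(1)$.

Let $\zeta_b$ be the transposition of the pair of segment $b$ in $G$ if that segment is a spliced junction, and the identity otherwise. Put $\phi_b=\zeta_{b-1}\cdots\zeta_1$. Performing the splices from right to left shows that $G'_i=G_{\phi_b(i)}$ at the nodes of segment $b$, unless that segment is a junction.

Let $\beta_b=e_{\phi_b(1)}-e_{\phi_b(2)}\in\mathbb R^k$ and $\chi_b=\beta_1\cdot\beta_b$. On average, a uniformly random transposition multiplies a vector with coordinate sum zero by $1-\frac2{k-1}$. Therefore
$$\mathbb E[\beta_{b+1}\mid\zeta_1,\dots,\zeta_{b-1}]=\Big(1-\frac p{k-1}\Big)\beta_b.$$
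It follows that $|\mathbb E\chi_b\chi_{b'}|\le4(1-\frac p{k-1})^{|b-b'|}$. So the average of the $\chi_b$ has second moment $O(1/(pQ))=o(1)$.

The permutation $\phi_b$ is independent of the values in segment $b$. Hence the average of $Y[v]\,(G_{\phi_b(1)}[v]-G_{\phi_b(2)}[v])$ over that segment differs from $\chi_b$ by $O(R^{-1/2})$ in root mean square. It differs from the average of $Y[v]Y'[v]$ only when the segment is a junction, which by Cauchy–Schwarz adds $O(p^{1/4})$. The nodes outside all segments are an $o(1)$ fraction. By (1), $\mathbb E\langle Y,Y'\rangle^2=o(1)$, and Theorem 1(b) follows. □

## 7 A counter-example for the $\ell_\infty$ norm

We prove Theorem 2(b) in this section. This time it suffices to exchange two curves at a single node. Assume $C\ge1$, let $T$ be a constant much larger than $C$, and define $R$, $Y$ and the segments as in Section 6.

In a given segment, let $v_0$ be the first node after the midpoint, and let
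$$Z(u)=\sum_{v\ne v_0}Y[v]\,\frac{\sin\pi(u-v)}{\pi(u-v)},$$
where $v$ ranges over the nodes of the segment. Call the segment *ambiguous* if $3C\delta\le\sigma|Y[v_0]|\le4C\delta$, and $|Z(u)|\le2\delta$ whenever $|u-v_0|\le T$.

The two conditions are independent, and the first has probability at least $\delta$. The second holds if $|Z^{(j)}(v_0)|\le\delta\,j!/(2T)^j$ for all $j\ge0$. By Parseval's identity, $Z^{(j)}(v_0)$ has variance at most $2\pi^{2j}$. Šidák's inequality [15] says that $\Pr[\forall j:|X_j|\le t_j]\ge\prod_j\Pr[|X_j|\le t_j]$ for centered jointly Gaussian $X_j$. So, with $\gamma$ a standard Gaussian, the second condition has probability at least
$$\prod_{j\ge0}\Pr\Big[|\gamma|\le\frac{\delta\,j!}{\sqrt2\,(2\pi T)^j}\Big]=\exp\Big(-(1+o(1))\frac{L^2}{2\ln L}\Big)=d^{-\alpha^2-o(1)}.$$
To evaluate the product, note that the bound on $|\gamma|$ reaches 1 at $j=(1+o(1))L/\ln L$ and grows at least geometrically after that. Since $\alpha<1$, the number $E$ of ambiguous segments tends to infinity in probability.

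Obtain $G'$ by exchanging $G_1[v_0]$ and $G_2[v_0]$ in each ambiguous segment, independently with probability $1/2$. This preserves both the distribution and the set of ambiguous segments. As before, with high probability the nodes far from $u$ contribute $o(\delta)$ at $u$.

If $u$ is farther than $T$ from every exchanged node, then (3) gives $|g_i[u]-g_i'[u]|=O(C\delta/T)+o(\delta)\le\delta$. If $u$ is within $T$ of one, then $g_1'[u]-g_2[u]$ and $g_1[u]-g_2'[u]$ both equal $\sigma Z(u)+o(\delta)=o(\delta)$. So the adversary can again present a noise-free sample from $g'$.

Given $G'$, the polynomial $g_1$ is uniform among $2^E$ possibilities, any two of which are at $\ell_\infty$ distance at least $3C\delta$. Each of the algorithm's $k$ outputs is within $C\delta$ of at most one of them. The probability of success is thus at most $k\,\mathbb E[2^{-E}]+o(1)=o(1)$. □

## 8 Conclusions

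The obstruction found by Arora and Khot is absent from a typical mixture until the noise reaches $\exp(-(1+o(1))(\frac{3\pi^2}2\ln d)^{1/3})$, and beyond that point it appears throughout the interval. In both norms, efficient algorithms reach the information-theoretic threshold. They use the mixing weights only to obtain a dense sample, so any fixed positive weights will do.

Our perturbation has size $1/\ln d$, and the algorithms rely on $\sigma=\delta^{o(1)}$. We do not know whether the same thresholds govern the ratio $\delta/\sigma$ when $\sigma$ is polynomially small.
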